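# Limits to the approximation of risk-averse optimal feedback control on long horizons

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Riccati feedback that Guth and Kunisch obtain from a quadratic approximation of the entropic risk measure is optimal along the nominal trajectory. Its cost away from this trajectory is estimated here for self-adjoint parabolic equations that depend affinely on uniformly distributed parameters. The leading eigenvalue is assumed to be simple, to be actuated, and to take both signs, and the nominal tracking error and mean control power are assumed to be bounded. The state is displaced by a fixed amount in the direction of an actuator, and the costs are averaged over the time of the displacement in $(0,T)$. The optimal response costs $O(T)$. The feedback costs at least $cT^{2s-1}$ if $s\ge2$ parameters act on the leading eigenfunction. It costs at least $\exp(cT^{2/(\alpha+1)})$ for countably many parameters whose influence on the leading eigenvalue decays like $j^{-\alpha}$. For a single actuator both exponents are shown to be sharp, and a reweighted Riccati equation reduces the cost to $O(T\log T)$.

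## 1 Introduction

A feedback law is computed so that the control remains good when the state leaves the trajectory for which it was planned. If the objective is risk-averse, the response to such a deviation should be risk-averse as well. This paper examines whether a feedback law derived from a second-order expansion of the risk measure has this property.

Let us consider the problem of minimizing
$$
\frac12\int_0^T\Big(\mathcal R_\theta\big(\|y(\cdot;t)-g(t)\|_H^2\big)+|u(t)|^2\Big)\,dt \tag{1.1}
$$
over deterministic controls $u\in L^2(0,T;\mathbb R^m)$, subject to
$$
\dot y(\sigma;t)=A(\sigma)y(\sigma;t)+Bu(t)+f(t),\qquad y(\sigma;0)=y_0. \tag{1.2}
$$
The parameter $\sigma$ is uniformly distributed on $\mathfrak S=[-1,1]^s$, where $s\in\mathbb N\cup\{\infty\}$. The entropic risk measure with parameter $\theta>0$ is $\mathcal R_\theta(X)=\theta^{-1}\log\mathbb E[e^{\theta X}]$. This is the problem of Guth and Kunisch [9] with full observation and no terminal cost, as in their experiments.

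In [9] the problem is solved by sequential quadratic programming (SQP). The method converges locally quadratically, and its limit defines an affine feedback law, called the *SQP feedback* below. This law reproduces the optimal control along the optimal trajectory. Its robustness to perturbed initial states is studied numerically in [9], and the infinite horizon is named there as a topic for further work.

**Results.** We displace the state by $\xi b_i$, where $b_i$ is an actuator, and average the remaining cost over the time of the displacement. Under the assumptions of Section 2, the following holds for fixed $\xi\ne0$ and $\theta$ as $T\to\infty$.

| Response | $2\le s<\infty$ | $s=\infty$, sensitivities $j^{-\alpha}$ |
|---|---|---|
| Optimal (Theorem 3.2) | $O(T)$ | $O(T)$ |
| SQP feedback (Theorem 4.2) | $\ge cT^{2s-1}$ | $\ge\exp(cT^{2/(\alpha+1)})$ |
| SQP feedback, $m=1$ (Theorem 5.1) | $\le CT^{2s-1}$ | $\le\exp(CT^{2/(\alpha+1)})$ |
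| Reweighted feedback, $m=1$ (Theorem 5.1) | $O(T\log T)$ | $O(T\log T)$ |

Thus the optimality of the SQP feedback does not extend, even up to a constant factor, to a neighborhood of the nominal trajectory whose size is independent of $T$. For stabilization with one actuator and $2\le s<\infty$, Corollary 5.2 locates the critical size of the displacement at $\theta^{-1/2}T^{1/2-s}$, up to a factor $\sqrt{\log T}$. For the stabilization of the diffusion-reaction equation used in [9], the lower bound is $cT^3$. It becomes $\exp(c\sqrt T)$ if the random field is not truncated.

The reason is that the quadratic approximation weights the parameters by their *nominal* tracking error. The most unstable realizations lie near corners of $\mathfrak S$ and have small probability. The feedback lets their state grow, which costs little in the quadratic model and much in (1.1).

**Related work.** Open-loop methods for risk-averse control are developed in [1, 8, 13]. Riccati feedback for finite ensembles is analyzed in [10], and feedback for countable ensembles in [5]. For a continuum of parameters, a feedback of finite rank cannot move unstable essential spectrum, see [5, 14]. That obstruction is qualitative and does not compare one control with another. To our knowledge, no lower bound on the suboptimality of the feedback in [9] has been given.

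Our main tool identifies the closed-loop responses with a Christoffel function. It is a version of the extremal property of orthogonal polynomials [12] and of their continuous analogues due to Krein [7]. The polynomial estimates are classical [3, 12]. Reducing a Christoffel function by a change of weight is an idea from least-squares approximation [6]. Section 3 uses the known connection between stabilization energy, all-pass transfer functions and Bode's integral, see [4].

### 1.1 Notation

The norm of $L^2(0,T;\mathbb R^m)$ is written $\|\cdot\|$, and functions on subintervals are extended by zero. The letters $c,C$ denote positive constants that may change from line to line. They depend only on $A$, $B$ and an upper bound for $\theta M^2$, with $M$ as in (A3) below. All estimates are asserted for $T\ge T_0$, where $T_0$ has the same dependence. In particular, the constants in the theorems do not depend on $\xi$ or $T$.

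## 2 Problem formulation

Let $V\subset H$ be real separable Hilbert spaces with dense and compact embedding, and let $Bu=\sum_{i=1}^m u_ib_i$ with $b_i\in H$. The following is assumed throughout.

**(A1)** We have $A(\sigma)=A_0+\sum_{j=1}^s\sigma_jA_j$ with symmetric $A_j\in\mathcal L(V,V')$ and $\sum_j\|A_j\|<\infty$. The operators $-A(\sigma)$ are uniformly $V$-$H$-coercive.

**(A2)** For every $\sigma$, the largest eigenvalue $\lambda(\sigma)$ of $A(\sigma)$ is simple, and its normalized eigenvector $\phi(\sigma)$ satisfies $B^*\phi(\sigma)\neq0$. Moreover, $\min\lambda<0<\max\lambda$.

**(A3)** The optimal pair $(\bar u,\bar y)$ of (1.1)–(1.2) satisfies $\|\bar y(\sigma;t)-g(t)\|_H\le M$ for all $\sigma,t$, and $\|\bar u\|^2\le M^2T$.

The basic case of (A3) is the stabilization of the origin. There $y_0=f=g=0$ and $M=0$.

By perturbation theory [11], $\lambda$ and $\partial_j\lambda=\langle A_j\phi,\phi\rangle$ are continuous on the compact set $\mathfrak S$, and $|B^*\phi(\sigma)|\ge c$. We treat two cases.

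**(F)** $s<\infty$, and $A_j\phi(\sigma)\ne0$ for all $\sigma$ and $1\le j\le s$.

**(I)** $s=\infty$, and there is $\alpha>1$ such that $|\partial_j\lambda|\le Cj^{-\alpha}$ on $\mathfrak S$ for all $j$. In addition, $|\partial_j\lambda|\ge cj^{-\alpha}$ on $\mathfrak S$ for all $j$ in some infinite arithmetic progression.

We write $\Lambda=\max\lambda$ and $a=-\frac12\min\lambda$. In case (I) we put
$$
\beta=\frac2{\alpha+1},\qquad \gamma=\frac1{\alpha-1},\qquad \delta_T=T^{-\beta/\gamma},\qquad\text{so that}\qquad \delta_T^{-\gamma}=T\sqrt{\delta_T}=T^\beta .
$$

**The feedback law.** At the limit of the SQP method, the law in [9, Thm. 4.1] reads
$$
u(t)=\bar u(t)-B^*\Pi(T-t)\big(y(\cdot;t)-\bar y(\cdot;t)\big). \tag{2.1}
$$
Here $B$ is regarded as a map into $L^2(\mathfrak S;H)$, and $\Pi$ solves the Riccati equation on this space with $\Pi(0)=0$. The state weight $\mathcal Q(t)$ is given by
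$$
\langle\mathcal Q(t)z,z\rangle=\mathbb E_\omega\big[\|z\|_H^2\big]+2\theta\operatorname{Var}_\omega\big(\langle\bar y-g,z\rangle_H\big),\qquad
\omega=\frac{e^{\theta\|\bar y-g\|_H^2}}{\mathbb E[e^{\theta\|\bar y-g\|_H^2}]},
$$
where the subscript indicates that $\omega$ is used as a probability density. By (A3),
$$
e^{-\theta M^2}I\le\mathcal Q(t)\le e^{\theta M^2}(1+2\theta M^2)I. \tag{2.2}
$$

We use the standard completion of squares [2, Part IV], valid for every strongly continuous, nonnegative, self-adjoint weight. If $\dot z=A(\sigma)z+Bv$ on $(\tau,T)$, then
$$
\int_\tau^T\big(\langle\mathcal Qz,z\rangle+|v|^2\big)dt=\langle\Pi(T-\tau)z(\tau),z(\tau)\rangle+\int_\tau^T|v+B^*\Pi(T-t)z|^2dt. \tag{2.3}
$$

**The cost of a perturbation.** Suppose that at time $\tau$ the state is moved to $\bar y(\cdot;\tau)+\xi b_i$. Under (2.1), the subsequent state and control are $\bar y+\xi z_{\tau,i}$ and $\bar u+\xi v_{\tau,i}$, where
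$$
\dot z_{\tau,i}=A(\sigma)z_{\tau,i}+Bv_{\tau,i},\qquad v_{\tau,i}=-B^*\Pi(T-t)z_{\tau,i},\qquad z_{\tau,i}(\tau)=b_i .
$$
Let $J^{\rm fb}(\tau,i)$ be the resulting cost (1.1) on $(\tau,T)$. Let $J^{\rm opt}(\tau,i)$ be the least cost on $(\tau,T)$ from the same state. We compare the averages
$$
\bar J^{\rm fb}=\frac1{mT}\sum_{i=1}^m\int_0^TJ^{\rm fb}(\tau,i)\,d\tau,\qquad
\bar J^{\rm opt}=\frac1{mT}\sum_{i=1}^m\int_0^TJ^{\rm opt}(\tau,i)\,d\tau .
$$
The index $i$ is dropped when $m=1$.

### 2.1 Distribution of the leading eigenvalue

Let $\nu$ denote the law of $\lambda(\sigma)$, and let $d\mu$ denote Lebesgue measure.

**Lemma 2.1.** *In case (F), for all $\delta>0$,*
$$
\nu([\Lambda-\delta,\Lambda])\le C\delta^s,\qquad d\nu\ge c(\Lambda-\mu)^{s-1}d\mu\quad\text{on }[-a,\Lambda].
$$
*In case (I), for all sufficiently small $\delta>0$,*
$$
\nu([\Lambda-\delta,\Lambda])\le e^{-c\delta^{-\gamma}},\qquad d\nu\ge e^{-C\delta^{-\gamma}}d\mu\quad\text{on }[-a,\Lambda-\delta].
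$$

*Proof.* Let $\sigma^-$ minimize and $\sigma^+$ maximize $\lambda$, and let $F\ge0$ be a Borel function.

*Case (F).* We claim that $a_j:=\Lambda-\max_{\sigma_j=0}\lambda(\sigma)$ is positive. Otherwise $\lambda(\sigma)=\Lambda$ for some $\sigma$ with $\sigma_j=0$. The two numbers $\langle(A(\sigma)\pm A_j)\phi(\sigma),\phi(\sigma)\rangle$ are then at most $\Lambda$ and have mean $\Lambda$. Hence $\phi(\sigma)$ maximizes both Rayleigh quotients, so $(A(\sigma)\pm A_j)\phi(\sigma)=\Lambda\phi(\sigma)$. This contradicts (F).

The function $\lambda$ is convex, being a supremum of affine functions. Therefore $\Lambda-\lambda(\sigma)\ge a_j(1-|\sigma_j|)$ for every $j$, and the first estimate follows.

For the second estimate we use polar coordinates centered at $\sigma^+$. The rays that meet $\{\sigma\in\mathfrak S:\lambda(\sigma)<-a\}$ form a set of directions of positive measure. Let $L$ be a Lipschitz constant of $\lambda$. Along such a ray we have $r\ge(\Lambda-\lambda)/L$ and $|d\lambda/dr|\le L$, and $\lambda$ takes all values in $[-a,\Lambda]$. Thus
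$$
\int F(\lambda)\,r^{s-1}dr\ge L^{-s}\int_{-a}^\Lambda F(\mu)(\Lambda-\mu)^{s-1}d\mu .
$$
Integration over the directions gives the claim.

*Case (I).* For $j$ in the progression, $\partial_j\lambda$ has a constant sign $\epsilon_j$. Moving the first $N$ of these coordinates to $\epsilon_j$ shows that $\Lambda-\lambda(\sigma)\ge cN^{-\alpha}\sum(1-\epsilon_j\sigma_j)$, the sum having $N$ terms. By Hoeffding's inequality, this sum exceeds $N/2$ with probability at least $1-e^{-N/8}$. The choice $N=\lfloor c'\delta^{-\gamma}\rfloor$ with small $c'$ proves the first estimate.

Next put $\ell_j=\min\{1,(j/N)^\alpha\}$ and $\sigma^r=(1-r)\sigma^-+r\sigma^+$ for $r\in[0,1]$. Define
$$
\Psi_r(\sigma)_j=(1-\ell_j)\sigma_j^r+\ell_j\sigma_j .
$$
The point $\Psi_r(\sigma)$ is uniformly distributed on a box in $\mathfrak S$ of probability $\prod_j\ell_j\ge e^{-\alpha N}$. If $N=\lceil C'\delta^{-\gamma}\rceil$ with large $C'$, then
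$$
|\lambda(\Psi_r(\sigma))-\lambda(\sigma^r)|\le C\sum_jj^{-\alpha}\ell_j\le CN^{1-\alpha}\le\delta .
$$
For $\delta\le a$, the function $r\mapsto\lambda(\Psi_r(\sigma))$ therefore takes all values in $[-a,\Lambda-\delta]$. Its Lipschitz constant is at most $C$. Consequently,
$$
\mathbb E[F(\lambda)]\ge e^{-\alpha N}\,\mathbb E\int_0^1F(\lambda(\Psi_r(\sigma)))\,dr\ge ce^{-\alpha N}\int_{-a}^{\Lambda-\delta}F\,d\mu .\qquad\square
$$

### 2.2 Modal responses and polynomials

For a scalar input $v$ we set
$$
X_v(\mu,t)=\int_0^te^{\mu(t-r)}v(r)\,dr .
$$
We allow $v$ to contain a unit impulse. For $b\in H$, the solution of $\dot z=A(\sigma)z+bv$ starting from rest is $X_v(A(\sigma),t)b$. By the spectral theorem,
$$
\|z(\sigma;t)\|_H\le\|b\|_H\sup_{\mu\le\lambda(\sigma)}|X_v(\mu,t)|,\qquad
\langle z(\sigma;t),\phi(\sigma)\rangle_H=\langle b,\phi(\sigma)\rangle_H\,X_v(\lambda(\sigma),t). \tag{2.4}
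$$
If $t\ge1$, $\mu\le\Lambda$, and there is no impulse in $[t-1,t]$, then variation of constants gives
$$
X_v(\mu,t)^2\le C\int_{t-1}^t\big(X_v(\mu,r)^2+v(r)^2\big)dr. \tag{2.5}
$$

We need two further elementary facts.

**(P1)** For $t\le T$, the Taylor polynomial of $X_v(\cdot,t)$ at zero of degree $\lceil C_0T\rceil$ approximates it in $C^1([-a,\Lambda])$ within $e^{-T}$ times the total variation of $v(r)\,dr$. Here $C_0$ depends only on $a$ and $\Lambda$. This follows from $\sum_{k\ge n}x^k/k!\le2^{-n}e^{2x}$ for $x\ge0$.

**(P2)** A polynomial of degree at most $n$ that is bounded by $1$ on an interval of length $\ell$ is bounded by $\exp(2n\sqrt{\delta/\ell})$ at real points within distance $\delta$ of the interval. This is Chebyshev's inequality [3].

The next lemma is a classical bound for Jacobi weights. We include its short proof.

**Lemma 2.2.** *Let $d\ge1$ be an integer, let $K>0$, and let $p$ be a real polynomial of degree at most $n$, where $n\ge2$. Put $\mathcal N=\int_{-1}^1p^2(1-x^2)^{d-1}dx$ and $\Delta=|1-x^2|+n^{-2}$. Then, for $|x|\le1+Kn^{-2}$,*
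$$
p(x)^2\le C_{d,K}\,n\,\Delta^{1/2-d}\mathcal N,\qquad p'(x)^2\le C_{d,K}\,n^3\Delta^{-1/2-d}\mathcal N .
$$

*Proof.* The trigonometric polynomial $p(\cos\vartheta)^2\sin^{2d-1}\vartheta$ has degree less than $2n+2d$, and its norm in $L^1(-\pi,\pi)$ is $2\mathcal N$. Bounding each Fourier coefficient shows that its modulus is at most $C_dn\mathcal N$. This proves the first estimate for $|x|\le1-n^{-2}$. In particular $p^2\le C_dn^{2d}\mathcal N$ there, and (P2) covers the remaining $x$.

Expanding $p$ in Jacobi polynomials and using their differential equation gives $\int_{-1}^1(p')^2(1-x^2)^ddx\le n(n+2d-1)\mathcal N$. The second estimate follows by applying the first to $p'$ with $d+1$ in place of $d$. $\square$

## 3 Optimal response to a perturbation

We first construct one control that works for all realizations.

**Lemma 3.1.** *There is a scalar control $u$ such that the response $X$ to a unit impulse at time zero followed by $u$ satisfies*
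$$
\int_0^T\Big(u(t)^2+\sup_{\mu\le\Lambda}X(\mu,t)^2\Big)dt\le CT .
$$

*Proof.* Let $n=\lceil\Lambda T/2\rceil$ and
$$
S(\zeta)=\Big(\frac{\zeta-\Lambda}{\zeta+\Lambda}\Big)^n .
$$
Let $u$ have the Laplace transform $S-1$. Then $k(t)=-\int_t^\infty u(r)\,dr$ has the transform $(S(\zeta)-S(0))/\zeta$. On the imaginary axis,
$$
|S(\zeta)-1|\le\min\{2,\,2n\Lambda/|\zeta|\},\qquad|S(\zeta)-S(0)|\le\min\{2,\,2n|\zeta|/\Lambda\}.
$$
Plancherel's theorem gives $\int_0^\infty(u^2+k^2)\,dt\le CT$. Integration by parts yields
$$
X(\mu,t)=\begin{cases}S(0)e^{\mu t}+k(t)+\mu\int_0^te^{\mu(t-r)}k(r)\,dr,&\mu\le0,\\[3pt] S(\mu)e^{\mu t}+k(t)-\mu\int_t^\infty e^{\mu(t-r)}k(r)\,dr,&\mu>0.\end{cases}
$$
For $0\le\mu\le\Lambda$ we have $|S(\mu)|\le e^{-2n\mu/\Lambda}\le e^{-\mu T}$. In both cases the first term therefore has modulus at most $1$ for $t\le T$. The last term is bounded, uniformly in $\mu$, by a multiple of the Hardy–Littlewood maximal function of $k$. The $L^2$ maximal inequality completes the proof. $\square$

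We apply this control to the $i$th actuator from time $\tau$ on. By (2.3), the feedback minimizes the quadratic cost. Hence (2.4) gives
$$
\|v_{\tau,i}\|^2\le CT \tag{3.1}
$$
for every weight with $\langle\mathcal Q(t)z,z\rangle\le C\sup_\sigma\|z(\sigma)\|_H^2$.

**Theorem 3.2.** *Assume (A1)–(A3) and either (F) or (I). Then $J^{\rm opt}(\tau,i)\le C(M^2+\xi^2)T$ for all $\tau$ and $i$. If $m=1$ and $M=0$, then also $J^{\rm opt}(\tau)\ge c\xi^2T$ for $\tau\le T/2$.*

*Proof.* For the upper bound, add $\xi$ times the control just described to $\bar u$. Then use (A3), (2.4) and $\mathcal R_\theta\le\sup$.

For the lower bound, let $\xi\ne0$ and $L=T-\tau$. Write the optimal control as $\xi u(\cdot-\tau)$, with $u$ supported in $[0,L]$. Let $\hat u$ be the Laplace transform of $u$, and let $X$ be the response to a unit impulse followed by $u$. Since $\mathcal R_\theta\ge\mathbb E$, the upper bound together with (2.4) and (2.5) implies
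$$
\|u\|^2+\int X(\mu,L)^2\,d\nu(\mu)\le CT .
$$
On $I=[\Lambda/3,2\Lambda/3]$ we have $d\nu\ge c\,d\mu$. By (P1) and Lemma 2.2 with $d=1$, it follows that $X(\mu,L)^2\le CT^3$ on $I$. As $X(\mu,L)=e^{\mu L}(1+\hat u(\mu))$, this means
$$
|1+\hat u|^2\le CT^3e^{-\Lambda T/3}\quad\text{on }I. \tag{3.2}
$$

Let $\mathcal P$ be the Poisson integral of the boundary values of $|\hat u|^2$ in the right half-plane. Then $\mathcal P\ge|\hat u|^2$. The function
$$
W=\mathcal P+2\operatorname{Re}\hat u-\log|1+\hat u|^2
$$
is superharmonic, and $W\ge|1+\hat u|^2-1-\log|1+\hat u|^2\ge0$. By (3.2), $W\ge\Lambda T/4$ on $I$.

The minimum principle now gives $W\ge(\Lambda T/4)W_I$, where $W_I$ is the harmonic measure of $I$ in the half-plane slit along $I$. Harnack's inequality in $\{\operatorname{Re}\zeta>\Lambda\}$ shows that $W_I(x)\ge c/x$ for real $x\ge\Lambda+1$.

On the other hand, as $x\to\infty$ we have $x\mathcal P(x)\to2\|u\|^2$ by Plancherel's theorem, and $W(x)-\mathcal P(x)=O(\hat u(x)^2)=o(1/x)$. Hence $\|u\|^2\ge cT$. $\square$

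## 4 Lower bound for the feedback law of the quadratic approximation

For $v\in L^2(0,T;\mathbb R^m)$, let $z_v$ solve $\dot z=A(\sigma)z+Bv$ with $z(0)=0$, and put
$$
\mathcal E(v)=\int_0^T\big(\langle\mathcal Qz_v,z_v\rangle+|v|^2\big)dt .
$$
For $h\in L^2(0,T;\mathbb R^m)$ we define
$$
(\mathcal Kh)_i(\tau)=h_i(\tau)+\int_\tau^Th(t)\cdot v_{\tau,i}(t)\,dt .
$$
This is the value of the functional $\langle h,\cdot\rangle$ on the input formed by an impulse at time $\tau$ and the reaction of the feedback.

**Lemma 4.1.** *For every weight for which (2.3) holds,*
$$
\|\mathcal Kh\|^2=\sup_{v\ne0}\frac{\langle h,v\rangle^2}{\mathcal E(v)}\le\|h\|^2 .
$$

*Proof.* The map $v\mapsto w=v+B^*\Pi(T-\cdot)z_v$ is a bijection of $L^2(0,T;\mathbb R^m)$. Indeed, variation of constants for the closed-loop system gives its inverse as
$$
v(t)=w(t)+\sum_i\int_0^tv_{\tau,i}(t)\,w_i(\tau)\,d\tau .
$$
By (2.3) we have $\mathcal E(v)=\|w\|^2$, and by Fubini's theorem $\langle h,v\rangle=\langle\mathcal Kh,w\rangle$. This proves the identity. The inequality follows from $\mathcal E(v)\ge\|v\|^2$. $\square$

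The lemma allows us to bound the closed-loop response from below by exhibiting one open-loop input.

**Theorem 4.2.** *Assume (A1)–(A3). For any number $m$ of actuators, the SQP feedback satisfies*
$$
\begin{aligned}
\bar J^{\rm fb}&\ge c\,\xi^2\,T^{2s-1}-C\big(M^2+\theta^{-1}\log T\big)&&\text{in case (F)},\\
\bar J^{\rm fb}&\ge\xi^2\exp(cT^\beta)-C\big(M^2+\theta^{-1}T^{2\gamma}\big)&&\text{in case (I)}.
\end{aligned}
$$

*Proof.* **Step 1: an input that selects the most unstable realizations.** Fix $\eta\in(0,\frac12]$ with $\eta(2\Lambda+\log6)\le\Lambda/4$, and let $n=\lfloor\eta T\rfloor$. Let $q(\rho)=\sum_{k=0}^nq_k\rho^k$ be a real polynomial with $q(1)=1$ and $|q|\le1$ on $[0,1]$. Bernstein's growth estimate [3] gives $|q|\le(3+\sqrt8)^n$ on the unit circle, so $|q_k|\le6^n$. Define
$$
v(t)=q_k\,e^{\Lambda(n-k-T)}\quad\text{for }t\in(n-k,\,n-k+1),\quad0\le k\le n,
$$
and $v(t)=0$ for $t>n+1$. By the choice of $\eta$,
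$$
\|v\|^2+\int_0^{n+1}\sup_{\mu\le\Lambda}X_v(\mu,t)^2dt\le CT^3\,e^{-2\Lambda T}(6e^{2\Lambda})^{2n}\le Ce^{-\Lambda T}. \tag{4.1}
$$
For $t\ge n+1$, direct integration gives
$$
X_v(\mu,t)=e^{-\Lambda(T-t)}\,\frac{e^\mu-1}{\mu e^\Lambda}\,\rho^{\,t-n-1}q(\rho),\qquad\rho=e^{\mu-\Lambda}. \tag{4.2}
$$
For $\mu\le\Lambda$, the modulus of this expression is at most $e^{-\Lambda(T-t)}|q(\rho)|$. By (2.2), (2.4) and (4.1), every unit vector $e\in\mathbb R^m$ therefore satisfies
$$
\mathcal E(ve)\le C\kappa,\qquad\kappa:=e^{-\Lambda T}+\mathbb E\Big[\max_{0\le\rho\le\rho(\sigma)}q(\rho)^2\Big],\qquad\rho(\sigma):=e^{\lambda(\sigma)-\Lambda}. \tag{4.3}
$$

Consider the event $E_T=\{\sigma:\lambda(\sigma)\ge\Lambda-T^{-2}\}$. Markov's polynomial inequality gives $|q'|\le2n^2$ on $[0,1]$. On $E_T$ we thus have $q(\rho(\sigma))\ge\frac12$ and $\rho(\sigma)^T\ge e^{-1/T}$. By (4.2),
$$
X_v(\lambda(\sigma),t)\ge c\qquad\text{for }\sigma\in E_T,\ t\in[T-1,T]. \tag{4.4}
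$$

**Step 2: the closed-loop response on $E_T$.** Fix $\sigma$ and $t$ as in (4.4), and let
$$
h(r)=\mathbf 1_{\{r\le t\}}\,e^{\lambda(\sigma)(t-r)}B^*\phi(\sigma).
$$
Then $(\mathcal Kh)_i(\tau)$ equals $\langle z_{\tau,i}(\sigma;t),\phi(\sigma)\rangle_H$ for $\tau\le t$ and vanishes for $\tau>t$. We use the input $ve$ in Lemma 4.1, with $e=B^*\phi(\sigma)/|B^*\phi(\sigma)|$. By (4.3) and (4.4),
$$
\sum_i\int_0^t\|z_{\tau,i}(\sigma;t)\|_H^2\,d\tau\ge\frac c\kappa. \tag{4.5}
$$

**Step 3: passage to the entropic risk.** Restricting the expectation to $E_T$ and applying Jensen's inequality gives
$$
\mathcal R_\theta(Y)\ge\mathbb E[Y\mid E_T]-\theta^{-1}\log\frac1{\mathbb P(E_T)}
$$
for bounded $Y$. We apply this for $t\in[\max\{\tau,T-1\},T]$ to
$$
Y=\|\bar y-g+\xi z_{\tau,i}\|_H^2\ge\tfrac12\xi^2\|z_{\tau,i}\|_H^2-M^2 .
$$
All other contributions to the cost are nonnegative. Averaging over $\tau$ and $i$ and using (4.5), we obtain
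$$
\bar J^{\rm fb}\ge\frac{c\,\xi^2}{T\kappa}-M^2-\theta^{-1}\log\frac1{\mathbb P(E_T)}. \tag{4.6}
$$
By Lemma 2.1, the logarithm is at most $C\log T$ in case (F). In case (I) it is at most $CT^{2\gamma}$, as is seen by taking $\delta=T^{-2}/2$.

**Step 4: choice of the polynomial.** Since $\lambda$ is bounded, $1-\rho(\sigma)$ is comparable to $\Lambda-\lambda(\sigma)$. In case (F), let $N=\lfloor n/s\rfloor$ and
$$
q(\cos^2\vartheta)=\Big(\frac{\sin N\vartheta}{N\sin\vartheta}\Big)^{2s}.
$$
This defines a polynomial of degree $s(N-1)\le n$ with $q(1)=1$. On $[0,1]$ it satisfies $|q(\rho)|\le\min\{1,(N^2(1-\rho))^{-s}\}$. Lemma 2.1 gives
$$
\kappa\le e^{-\Lambda T}+\sum_{l\ge0}2^{-2sl}\,\mathbb P\big(1-\rho(\sigma)\le2^{l+1}N^{-2}\big)\le CT^{-2s}.
$$

In case (I), let $\mathsf T_n$ be the Chebyshev polynomial of degree $n$, and take
$$
q(\rho)=\mathsf T_n\Big(\frac\rho{1-\delta_T}\Big)\Big/\mathsf T_n\Big(\frac1{1-\delta_T}\Big).
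$$
Then $q(1)=1$ and $|q|\le1$ on $[0,1]$. Moreover, $|q|\le2e^{-n\sqrt{\delta_T}}$ on $[0,1-\delta_T]$. Since $\beta<1$, Lemma 2.1 gives
$$
\kappa\le e^{-\Lambda T}+4e^{-2n\sqrt{\delta_T}}+e^{-c\delta_T^{-\gamma}}\le e^{-cT^\beta}.
$$
Inserting these bounds into (4.6) proves the theorem. $\square$

**Remark 4.3.** Let $y_0=f=g=0$. Then $\mathcal Q=I$ for every $\theta$, and the problem is invariant under time shifts. This has three consequences.

- The number $J^{\rm fb}(\tau,i)$ is the cost, on the horizon $T-\tau$, of applying the feedback computed for $y_0=0$ to the initial state $\xi b_i$. This cost is bounded on bounded sets of horizons. Hence, for each $\xi\ne0$, there are an actuator $b_i$ and horizons $T_k\to\infty$ on which it is at least $c\xi^2T_k^{2s-1}$ in case (F), or $\xi^2\exp(cT_k^\beta)$ in case (I).
- The loss depends on the risk measure. For $Y\ge0$, the conditional value-at-risk at level $p$ lies between $\mathbb E[Y]$ and $\mathbb E[Y]/(1-p)$. For that risk measure, the same feedback is optimal up to the factor $1/(1-p)$ on every horizon.
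- For $m=1$, Theorem 3.2 shows that no control has finite infinite-horizon cost from $\xi b$ with $\xi\neq0$.

## 5 Sharpness and a reweighted feedback law

In this section $m=1$. Besides the SQP feedback, we consider (2.1) with a different Riccati equation. Its weight $\mathcal Q$ is multiplication by $\varrho_T(\lambda(\sigma))$, where $\varrho_T\ge0$ is bounded and
$$
\int\varrho_T\,d\nu\le C,\qquad\varrho_T\,d\nu\ge c\,d\mu\quad\text{on }[-a,\Lambda-T^{-2}]. \tag{5.1}
$$
By Lemma 2.1, one may always take the density with respect to $\nu$ of Lebesgue measure on this interval. In case (F), the same lemma allows the explicit choice
$$
\varrho_T(\mu)=(\Lambda-\mu+T^{-2})^{1-s}.
$$
We call the resulting law the *reweighted feedback*. It also reproduces $\bar u$ along $\bar y$.

**Theorem 5.1.** *Assume (A1)–(A3) and $m=1$. The SQP feedback satisfies*
$$
\begin{aligned}
\bar J^{\rm fb}&\le2M^2T+C\xi^2\big(T^{2s-1}+T\log T\big)&&\text{in case (F)},\\
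\bar J^{\rm fb}&\le2M^2T+\xi^2\exp(CT^\beta)&&\text{in case (I)}.
\end{aligned}
$$
*In both cases, the average cost of the reweighted feedback is at most $2M^2T+C\xi^2T\log T$.*

*Proof.* Estimate (3.1) holds for both feedback laws. Together with (A3) and $\mathcal R_\theta\le\sup$, it bounds the average cost by
$$
2M^2T+C\xi^2T+\frac{\xi^2}T\,Z,\qquad Z:=\int_0^T\!\!\int_0^t\sup_\sigma\|z_\tau(\sigma;t)\|_H^2\,d\tau\,dt. \tag{5.2}
$$

**Step 1: reduction to the final time.** Put $h_{\mu,t}(r)=\mathbf 1_{\{r\le t\}}e^{\mu(t-r)}$. By (2.4),
$$
\sup_\sigma\|z_\tau(\sigma;t)\|_H\le\|b\|_H\sup_{\mu\le\Lambda}|(\mathcal Kh_{\mu,t})(\tau)|.
$$
Let $h_\mu$ be a smooth family, indexed by an interval that contains $0$. The fundamental theorem of calculus and the Cauchy–Schwarz inequality give
$$
\Big\|\sup_\mu|\mathcal Kh_\mu|\Big\|^2\le\|\mathcal Kh_0\|^2+2\int\|\mathcal Kh_\mu\|\,\|\mathcal K\partial_\mu h_\mu\|\,d\mu. \tag{5.3}
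$$

For $\mu\ge0$ we decompose
$$
h_{\mu,t}=e^{-\mu(T-t)}h_{\mu,T}-\tilde h_{\mu,t},\qquad\tilde h_{\mu,t}(r)=\mathbf 1_{\{r>t\}}e^{-\mu(r-t)}. \tag{5.4}
$$
Both families $(h_{\mu,t})_{\mu\le0}$ and $(\tilde h_{\mu,t})_{\mu\ge0}$ satisfy
$$
\|h_\mu\|^2\le\min\{T,1/|\mu|\},\qquad\|\partial_\mu h_\mu\|^2\le\min\{T,1/|\mu|\}^3 .
$$
Since $\|\mathcal K\|\le1$, the right-hand side of (5.3) is at most $5T$ for each of them. With $k_\mu=\mathcal Kh_{\mu,T}$, it follows that
$$
Z\le CT^2+C\int_0^TD(r)\,dr,\qquad D(r):=\Big\|\sup_{0\le\mu\le\Lambda}e^{-\mu r}|k_\mu|\Big\|^2. \tag{5.5}
$$
Another application of (5.3) gives, for $0\le r\le T$,
$$
D(r)\le T+2\int_0^\Lambda e^{-2\mu r}\|k_\mu\|\big(T\|k_\mu\|+\|\partial_\mu k_\mu\|\big)d\mu. \tag{5.6}
$$
By Lemma 4.1,
$$
\|k_\mu\|^2=\sup_{v\neq0}\frac{X_v(\mu,T)^2}{\mathcal E(v)},\qquad\|\partial_\mu k_\mu\|^2=\sup_{v\ne0}\frac{(\partial_\mu X_v(\mu,T))^2}{\mathcal E(v)}. \tag{5.7}
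$$

**Step 2: the polynomial bounds.** For the SQP weight, (2.2), (2.4) and (2.5) imply
$$
\int X_v(\mu,T)^2\,d\nu(\mu)\le C\mathcal E(v). \tag{5.8}
$$
For the reweighted feedback, the same holds with $\varrho_T\,d\nu$ in place of $d\nu$. Set $d=s$ for the SQP feedback in case (F), and $d=1$ for the reweighted feedback. By Lemma 2.1 or (5.1), respectively,
$$
\int_{-a}^{\Lambda-T^{-2}}X_v(\mu,T)^2(\Lambda-\mu)^{d-1}d\mu\le C\mathcal E(v).
$$

We replace $X_v(\cdot,T)$ by the polynomial from (P1). The error in $C^1$ is at most $\|v\|\le\mathcal E(v)^{1/2}$. We then map $[-a,\Lambda-T^{-2}]$ affinely onto $[-1,1]$ and apply Lemma 2.2. With $\Delta_\mu=\Lambda-\mu+T^{-2}$, formula (5.7) gives
$$
\|k_\mu\|^2\le CT\Delta_\mu^{1/2-d},\qquad\|\partial_\mu k_\mu\|^2\le CT^3\Delta_\mu^{-1/2-d}\qquad(0\le\mu\le\Lambda).
$$
Thus (5.6) becomes
$$
D(r)\le T+CT^2\int_0^\Lambda e^{-2\mu r}\Delta_\mu^{-d}\,d\mu. \tag{5.9}
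$$
By (5.5),
$$
Z\le CT^2+CT^2\int_0^\Lambda\min\{T,1/\mu\}\,\Delta_\mu^{-d}\,d\mu\le C\big(T^2\log T+T^{2d}\big).
$$
In view of (5.2), this proves the first and the last assertion.

**Step 3: the SQP feedback in case (I).** By (5.8) and Lemma 2.1,
$$
\int_{-a}^{\Lambda-\delta_T}X_v(\mu,T)^2d\mu\le e^{CT^\beta}\mathcal E(v).
$$
Lemma 2.2 with $d=1$ bounds the polynomial from (P1) and its derivative on $[-a,\Lambda-\delta_T]$ by $e^{CT^\beta}\mathcal E(v)^{1/2}$. By (P2), extending these bounds to $[-a,\Lambda]$ costs a factor $\exp(CT\sqrt{\delta_T})=\exp(CT^\beta)$. Both quantities in (5.7) are therefore at most $\exp(CT^\beta)$. By (5.5) and (5.6), so is $Z$. $\square$

We can now determine how large a perturbation the SQP feedback tolerates.

**Corollary 5.2.** *Assume (A1)–(A3) and (F), with $s\ge2$, $m=1$ and $M=0$. Let $\xi\neq0$ and put $\varepsilon=\theta\xi^2T^{2s-1}$.*

1. *If $\varepsilon\le1$, then $J^{\rm fb}(\tau)\le(1+\sqrt\varepsilon)J^{\rm opt}(\tau)$ for all $\tau\in(0,T)$ outside a set of measure at most $C\sqrt\varepsilon\,T$.*
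2. *If $\varepsilon\ge C_1\log T$ with a sufficiently large constant $C_1$, then*
$$
cT^{2s-2}\le\bar J^{\rm fb}/\bar J^{\rm opt}\le CT^{2s-2}.
$$

*Proof.* The second assertion follows from Theorems 3.2, 4.2 and 5.1.

For the first, let $G(\tau)=\sup_{\sigma,\,t\ge\tau}\|z_\tau(\sigma;t)\|_H^2$. If $|h|\le1$, then $|(\mathcal Kh)(\tau)|\le1+\sqrt T\|v_\tau\|\le CT$ by (3.1). Hence (5.4) and (5.9) give
$$
\int_0^TG(\tau)\,d\tau\le CT^3+CD(0)\le CT^{2s}.
$$
It follows that $\theta\xi^2G(\tau)\le\sqrt\varepsilon$ outside a set of measure $C\sqrt\varepsilon\,T$.

If $0\le\theta Y\le\sqrt\varepsilon\le1$, then $e^{\theta Y}\le1+(1+\sqrt\varepsilon)\theta Y$, and so $\mathcal R_\theta(Y)\le(1+\sqrt\varepsilon)\mathbb E[Y]$. Outside the exceptional set, $J^{\rm fb}(\tau)$ is therefore at most $1+\sqrt\varepsilon$ times the risk-neutral cost of the feedback. Since $\mathcal Q=I$, the feedback minimizes the risk-neutral cost, and this minimum is at most $J^{\rm opt}(\tau)$. $\square$

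## 6 Application to a diffusion-reaction equation

The equation used in [9, Sect. 7] is posed on $(0,1)$ with Neumann boundary conditions. Its operator is
$$
A(\sigma)=\tfrac12\partial_x^2-\tfrac15-\sum_{j=1}^s\sigma_j\psi_j,\qquad
\psi_{2k-1}=\frac{\cos k\pi x}{(2k-1)^2},\qquad\psi_{2k}=\frac{\sin k\pi x}{(2k)^2}.
$$
The three actuators are positive multiples of indicator functions of intervals. The experiments take $s=2$. We allow $2\le s\le\infty$ and consider the stabilization problem $y_0=f=g=0$.

**Verification of (A1)–(A3).** Assumptions (A1) and (A3) are clear. The leading eigenvalue is simple and has a strictly positive eigenfunction, so $B^*\phi(\sigma)\ne0$. We have $\lambda(0)=-\frac15$. For $\sigma=(-1,-1,0,\dots)$ and $w=1+\frac15\cos\pi x$,
$$
\langle A(\sigma)w,w\rangle=-\frac{\pi^2}{100}-\frac{51}{250}+\frac15+\frac1{2\pi}+\frac1{150\pi}>0.05 .
$$
Hence $\Lambda>0$, and (A2) holds.

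**Finitely many parameters.** Condition (F) holds because $\psi_j\phi(\sigma)\ne0$. For fixed $\xi\ne0$ and $\theta>0$ and all large $T$, Theorems 3.2 and 4.2 give
$$
\bar J^{\rm fb}\ge cT^{2s-2}\,\bar J^{\rm opt}.
$$
Each further term of the random field raises this exponent by two, although its amplitude is small.

**Countably many parameters.** Here $\partial_j\lambda=-\int_0^1\psi_j\phi^2\,dx$. By the eigenvalue equation and the compactness of $\mathfrak S$, the functions $\phi(\sigma)^2$ are uniformly bounded in $C^2([0,1])$ and uniformly positive. Integration by parts gives
$$
\int_0^1\phi^2\sin k\pi x\,dx=\frac{\phi(0)^2-(-1)^k\phi(1)^2}{k\pi}+O(k^{-2}),\qquad\int_0^1\phi^2\cos k\pi x\,dx=O(k^{-2}).
$$
Thus $|\partial_j\lambda|\le Cj^{-3}$ for all $j$, and $|\partial_j\lambda|\ge cj^{-3}$ for all large $j\equiv2\pmod4$. So (I) holds with $\alpha=3$. For fixed $\xi\neq0$ and $\theta>0$ and all large $T$,
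$$
\bar J^{\rm fb}\ge\exp(c\sqrt T)\,\bar J^{\rm opt}.
$$

These statements are asymptotic in $T$. They do not conflict with the computations in [9], which concern a tracking problem with $T=0.5$ and compare the feedback with an open-loop control.

## 7 Conclusions and outlook

For the unstable systems considered here, convergence of the SQP method does not make its feedback nearly optimal after a perturbation. On average over the time of the perturbation, the loss factor grows at least like $T^{2s-2}$ in case (F) and like $\exp(cT^{2/(\alpha+1)})$ in case (I). For stabilization with one actuator, these exponents are exact when $s\ge2$. A change of weight in the Riccati equation then reduces the loss to at most $C\log T$, uniformly in $\theta$ and $\xi$.

The upper bounds and the guarantee for the reweighted feedback have been proved only for one actuator. Other open questions are estimates for each individual perturbation time, non-self-adjoint operators, and nominal trajectories whose tracking error grows with $T$.
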